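\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\cL}{{\cal L}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cG}{{\cal G}}
\newcommand{\one}{{\bf 1}^\top}
\newcommand{\re}{{\sf Re}}
\newcommand{\dd}{\,{\sf d}}
\newcommand{\mt}{m_\triangle}
\DeclareMathOperator*{\Res}{Res}

\begin{document}

\begin{center}
{\Large\bf A Spline Approach to Removing Cycles at Polynomial Cost from Phase-type Representations with Real Poles}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
{\bf Abstract:}
For a phase-type distribution with only real poles, we ask how many phases a non-convex search over all generators can save, compared with a generator written down directly from the Laplace-Stieltjes transform. We prove that the saving is at most polynomial. If the algebraic degree is $n$ and the order is $m$, then a bidiagonal representation with $O(nm^5)$ phases can be read off from a spline whose knots are the poles. The main step is to show that the density divided by $t^k$ is completely monotone for some $k=O(m^5)$. The least such $k\geq n$ determines the triangular order within a factor $2n-1$, and the order up to a polynomial. When $m=n$ and the poles are simple, the generator can be chosen from the poles alone, whereas with a double pole no finite list of generators need suffice. The polynomial bound also holds in discrete time.

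\section{Introduction}

A phase-type (PH) distribution is the law of the time until a finite Markov chain is absorbed. Many chains, called representations, give the same law, and the least number of transient states (phases) among them is the {\it order} of the distribution. The order is at least the {\it algebraic degree}, which is the number of poles of the Laplace-Stieltjes transform (LST), counted with multiplicity.

Liu, Yao and Zhang \cite{LYZ} show that the two numbers agree exactly when a non-convex problem {\bf (OP)} attains the value zero, and they search for a solution by alternating minimization. The problem becomes convex once the generator is fixed, so the whole difficulty lies in finding the generator. In their experiments the search is markedly easier when all poles are real. They also point out that a failed search proves nothing, and that it is unclear which poles to add when more phases are needed.

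These observations suggest the following question. {\it Suppose that the poles are real and {\bf (OP)} attains zero. Can we skip the search and name a generator that works, at the price of a number of phases that depends only on the degree? Can we name it knowing only the poles?}

The natural candidates are bidiagonal generators. Cumani \cite{Cumani} reduces every triangular (that is, acyclic) representation to a bidiagonal one of the same size. O'Cinneide \cite{OC91} proves that every PH distribution with real poles has such a representation, and in \cite{OC93} he studies its least size, the {\it triangular order}, which can exceed the order. He and Zhang \cite{HZa,HZb} show that no extra phase is needed for symmetric generators, and that one extra phase is enough for three-phase generators with real eigenvalues. The symmetric case is closely tied to a positivity theorem of Micchelli and Willoughby \cite{MW}; see also Miclo \cite{Miclo} for reversible chains. He, Zhang and Xue \cite{HZX} prove that every generator with real eigenvalues can be replaced by some finite bidiagonal generator.

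In the general constructions, including those of Horv\'ath and Telek \cite{HT} and Peralta \cite{Peralta}, the number of phases depends on the numerical data of the distribution. For order four and higher, we have found no bound on the triangular order in terms of the order alone, of any rate of growth. Such a bound cannot be taken for granted. In the related problem of replacing a generator by a unicyclic one, Peralta \cite{Peralta} shows that four phases may require arbitrarily many. Nor should one expect an easy test for the exact order: Z.~Liu \cite{ZLiu} proves that, for scalar positive systems in discrete time with unrestricted poles, deciding whether order equals degree is complete for the existential theory of the reals.

In this paper we answer both parts of the question. Consider a PH density $f$ with real poles, degree $n$, order $m$ and triangular order $\mt$. Let $\kappa$ be the least integer $k\geq n$ for which $f(t)/t^k$ is completely monotone. We prove that, with an absolute constant $C$,
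\[
\kappa\leq \mt\leq(2n-1)\kappa\qquad\mbox{and}\qquad \kappa\leq Cm^5 .
\]
The upper bound on $\mt$ comes from an explicit procedure, which locates the additional poles at sign changes of a spline and its derivatives. It uses $O(n^6)$ phases whenever {\bf (OP)} attains zero. The inequalities do not require $m=n$, and the eigenvalues of a minimal representation that cancel from the LST may be complex. Thus they also determine the order of every PH distribution with real poles up to a polynomial. The second part of the question has a positive answer for simple poles, with an extra factor logarithmic in their separation. It has a negative answer already for the poles $-1,-2,-2$.

The main new step is the bound on $\kappa$. We split the paths of the chain according to the slowest phase they visit, in a suitable sense. Each resulting piece has a single exponential rate, and we show that it contributes a nonnegative amount to the spline. The pieces have complex poles, and the assumption of real poles enters only when they are added up. The other tools are classical, and we credit them where they are used.

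Section \ref{sec:problem} states the problem and the known facts that we need. Section \ref{sec:spline} contains the continuous-time results, and Section \ref{sec:discrete} treats discrete time. Examples are given in Section \ref{sec:examples} and open questions in Section \ref{sec:conclude}. Two lemmas are proved in the Appendix.

Vectors are rows, ${\bf 1}$ is the vector of ones, and $\imath$ is the imaginary unit. Sign changes in a finite sequence are counted after deleting its zeros. An exponential polynomial is a finite linear combination of functions $t^re^{\zeta t}$ with integers $r\geq 0$ and complex $\zeta$. A function on $(0,\infty)$ is completely monotone if it is the Laplace transform of a nonnegative measure on $[0,\infty)$.

\section{Bidiagonal Representation Problem: Continuous-time Case}\label{sec:problem}

A representation $(\alpha,A)$ consists of a probability vector $\alpha$ and a subgenerator $A$, that is, a nonsingular matrix with nonnegative off-diagonal entries and nonpositive row sums. Its density and LST are
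\[
f(t)=-\alpha e^{At}A\one,\qquad \cL(s)=-\alpha(sI-A)^{-1}A\one .
\]
We assume that the poles of $\cL$ are real. Denote them by $0>\lambda_1>\cdots>\lambda_\ell$, with multiplicities $n_1,\ldots,n_\ell$ adding up to $n$. Then
\begin{equation}\label{eq:L}
\cL(s)=\sum_{i=1}^{\ell}\sum_{r=1}^{n_i}\frac{c_{i,r}}{(s-\lambda_i)^r}=-\beta\cJ(sI-\cJ)^{-1}\one ,
\end{equation}
where $\cJ$ has one Jordan block for each pole and $\beta$ is the vector defined in \cite{LYZ}. The order $m$ and the triangular order $\mt$ satisfy $n\leq m\leq\mt$. By Theorem 1 of \cite{LYZ}, $m=n$ if and only if
\[
PA=\cJ P,\qquad P\one=\one,\qquad \beta P\geq{\bf 0}
\]
can be solved with an $n\times n$ subgenerator $A$. Problem {\bf (OP)} minimizes the squared residual of the first equation.

Let $Y$ be a finite set of negative numbers and $k\geq 1$. List the numbers $-y$, $y\in Y$, each $k$ times, in nondecreasing order. We write $T(Y,k)$ for the bidiagonal subgenerator of the chain that passes through $k|Y|$ phases with these rates and is absorbed from the last one. We say that $T$ {\it represents} $\cL$ if $(\gamma,T)$ has LST $\cL$ for some probability vector $\gamma$. If $Y$ contains the poles and $k\geq n$, then the only candidate for $\gamma$ is the solution of a triangular linear system. So our problem is:
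\begin{itemize}
\item[] {\it Find $Y$ and $k$ directly from $(\beta,\cJ)$, or from $\cJ$ alone, so that $T(Y,k)$ represents $\cL$ and $k|Y|$ is bounded in terms of $m$.}
\end{itemize}

We use three known facts.
\begin{itemize}
\item[({\bf F1})] (Cumani \cite{Cumani}.) $T(Y,k)$ represents every LST that is a nonnegative linear combination of products $\prod_{y\in Y}(s-y)^{-k_y}$, with integers $0\leq k_y\leq k$ not all zero. This follows by repeated use of
$\frac1{s+\mu}=\frac1{s+\nu}+\frac{\nu-\mu}{(s+\mu)(s+\nu)}$ with $\mu\leq\nu$.
\item[({\bf F2})] (Dmitriev and Dynkin \cite{DD}; see also \cite{OC91}.) Every eigenvalue $\zeta$ of the generator of a Markov chain with $k\geq2$ states satisfies $\re(\zeta)\leq-|\zeta|\sin(\pi/k)$.
\item[({\bf F3})] (Steepest increase; O'Cinneide \cite{OC99} and Yao \cite{Yao}.) If a density $f$ has a representation with $k$ phases, then $f(t)/t^{k-1}$ is nonincreasing on $(0,\infty)$. No assumption on the poles is needed here.
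\end{itemize}

\section{Spline Construction}\label{sec:spline}

Define the {\it Erlang index} of $\cL$ by
\[
\kappa=\min\{k\geq n:\ f(t)/t^k\ \mbox{is completely monotone}\},
\]
where $k$ runs over the integers. The condition says that $f$ is a mixture, over the rate, of Erlang densities with $k+1$ phases. If it holds for $k$, then it holds for $k+1$, because $1/t$ is completely monotone. The index is finite by Theorem \ref{thm:index} below, whose proof does not use Theorem \ref{thm:tri}. We first build a representation from the index, and then bound the index by the order.

\subsection{The Erlang Index and an Expansion of the LST}

For real $y$ and a polynomial $F$, let
\[
\Lambda_y[F]=\sum_{i:\,\lambda_i\geq y}\ \Res_{x=\lambda_i}F(x)\cL(x)=-\beta E_yF(\cJ)\cJ\one ,
\]
where the diagonal zero-one matrix $E_y$ selects the Jordan blocks with $\lambda_i\geq y$. For $k\geq0$ put
\begin{equation}\label{eq:sigma}
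\sigma_k(y)=\Lambda_y[(x-y)^k]=\sum_{i:\,\lambda_i\geq y}\ \sum_{r=1}^{\min\{n_i,k+1\}}c_{i,r}\binom{k}{r-1}(\lambda_i-y)^{k-r+1}.
\end{equation}
This is a left-continuous spline with knots at the poles. It vanishes for $y>\lambda_1$, and it is continuous at $\lambda_i$ if $k\geq n_i$. Between the knots, $\sigma_k'=-k\sigma_{k-1}$.

\begin{proposition}\label{prop:spline}
For every integer $M\geq n-1$,
\begin{equation}\label{eq:mix}
f(t)=\frac{t^{M+1}}{M!}\int_{-\infty}^0e^{yt}\sigma_M(y)\dd y,\qquad t>0.
\end{equation}
Consequently, $\sigma_M\geq0$ everywhere if and only if $M\geq\kappa-1$.
\end{proposition}

\begin{proof}
For $r\leq M+1$ we have
\[
\frac{t^{M+1}}{M!}\binom{M}{r-1}\int_{-\infty}^{\lambda}e^{yt}(\lambda-y)^{M-r+1}\dd y=\frac{t^{r-1}}{(r-1)!}e^{\lambda t}.
\]
Together with \eqref{eq:L} and \eqref{eq:sigma}, this gives \eqref{eq:mix}. The last assertion follows from the uniqueness of Laplace transforms and the left-continuity of $\sigma_M$.
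\end{proof}

We next turn the continuous mixture \eqref{eq:mix} into a finite one. The idea rests on the classical correspondence between B-splines and divided differences \cite{CS}, under which B-splines give convolutions of exponential densities. For $a<b$ put
\[
u_{i,j}(a,b)=\Lambda_b[(x-a)^i(x-b)^j].
\]
If $(a,b)$ contains no pole, the binomial theorem gives
\begin{equation}\label{eq:bern}
\sigma_M\big(\vartheta a+(1-\vartheta)b\big)=\sum_{i=0}^M\binom Mi\vartheta^i(1-\vartheta)^{M-i}u_{i,M-i}(a,b),\qquad 0<\vartheta<1.
\end{equation}
So the numbers $u_{i,M-i}(a,b)$ are the Bernstein coefficients of $\sigma_M$ on $(a,b)$.

\begin{proposition}\label{prop:expand}
Let $M\geq n-1$, and let $Y=\{y_1<\cdots<y_k\}$ contain all the poles, with $y_k=\lambda_1$. Then
\begin{equation}\label{eq:expand}
\cL(s)=\sum_{j=0}^M\frac{\sigma_j(y_1)}{(s-y_1)^{j+1}}
+\sum_{l=2}^k\sum_{i=0}^M\frac{(y_l-y_{l-1})\,u_{i,M-i}(y_{l-1},y_l)}{(s-y_{l-1})^{i+1}(s-y_l)^{M-i+1}}.
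\end{equation}
If all the numerators are nonnegative, then $T(Y,M+1)$ represents $\cL$.
\end{proposition}

\begin{proof}
Fix $s>0$ and put $w_l=(x-y_l)/(s-y_l)$. Summing geometric progressions gives
\begin{align*}
\sum_{j=0}^M\frac{(x-y_1)^j}{(s-y_1)^{j+1}}&=\frac{1-w_1^{M+1}}{s-x},\\
\sum_{i=0}^M\frac{(y_l-y_{l-1})(x-y_{l-1})^i(x-y_l)^{M-i}}{(s-y_{l-1})^{i+1}(s-y_l)^{M-i+1}}&=\frac{w_{l-1}^{M+1}-w_l^{M+1}}{s-x}.
\end{align*}
A pole $y_p$ enters $\Lambda_{y_l}$ exactly when $l\leq p$. Its contribution to the right side of \eqref{eq:expand} therefore telescopes to the residue of $\cL(x)(1-w_p^{M+1})/(s-x)$ at $x=y_p$. The term $w_p^{M+1}$ can be dropped, since it vanishes there to order $M+1\geq n$. What remains is the principal part of $\cL(s)$ at $y_p$. Adding over the poles proves \eqref{eq:expand}, and ({\bf F1}) gives the last assertion.
\end{proof}

To choose the nodes, fix $M\geq n-1$ and let $V(y)$ be the number of sign changes in
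\[
\sigma_0(y),\ \sigma_1(y),\ \ldots,\ \sigma_M(y).
\]
This is the Budan-Fourier count of $\sigma_M$. For a polynomial, its jumps are known as virtual roots \cite{CLLR}. What matters here is that their number is bounded by the degree $n$, however large $M$ is.

\begin{proposition}\label{prop:V}
{\rm (i)} Apart from the poles, $V$ has at most $n-1$ discontinuities.

{\rm (ii)} Suppose that $\sigma_M\geq0$, that $(a,b)$ contains no pole, and that $V$ is constant on $(a,b)$. If $a$ is finite, then $u_{i,M-i}(a,b)\geq0$ for $0\leq i\leq M$. If $a=-\infty$, then $\sigma_j(b)\geq0$ for $0\leq j\leq M$.
\end{proposition}

\begin{proof}
We begin with the usual variation diminishing argument for de Casteljau's scheme. Let $a<b$ be finite with no pole in $[a,b)$, so that $\Lambda_a=\Lambda_b$. Write $u_{i,j}=u_{i,j}(a,b)$, and note that $u_{p+1,j}=(b-a)u_{p,j}+u_{p,j+1}$. For $0\leq p\leq M$ consider the sequence
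\[
S_p:\quad u_{0,0},u_{1,0},\ldots,u_{p,0},\ u_{p,1},\ldots,u_{p,M-p},\ u_{p-1,M-p+1},\ldots,u_{0,M}.
\]
We obtain $S_{p+1}$ by inserting $u_{p+1,j}$ between $u_{p,j}$ and $u_{p,j+1}$ for $0\leq j<M-p$, and then deleting $u_{p,j}$ for $0<j<M-p$. Neither operation increases the number of sign changes. Since $u_{0,j}=\sigma_j(b)$ and $u_{i,0}=\sigma_i(a)$, comparing $S_M$ with $S_0$ gives
\begin{equation}\label{eq:var}
V(a)+\#\{\mbox{sign changes in }u_{M,0},u_{M-1,1},\ldots,u_{0,M}\}\leq V(b).
\end{equation}

For (i), set $\lambda_{\ell+1}=-\infty$. By \eqref{eq:var}, $V$ is nondecreasing on each interval $(\lambda_{i+1},\lambda_i]$. The functions $\sigma_k$ with $k\geq n_i$ are continuous at $\lambda_i$, so the sign changes among them persist nearby. Hence $V(\lambda_i+)\geq V(\lambda_i)-n_i$. Also $V(\lambda_1)\leq n_1-1$, because $\sigma_k(\lambda_1)=0$ for $k\geq n_1$. The total increase of $V$ over these intervals is therefore at most $n-1$. As $V$ is integer-valued and vanishes for $y>\lambda_1$, (i) follows.

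For (ii), take $a<a'<b'<b$. By \eqref{eq:var}, the numbers $u_{i,M-i}(a',b')$ have no sign change. By \eqref{eq:bern} and $\sigma_M\geq0$, they are nonnegative. If $a$ is finite, let $a'\to a$ and $b'\to b$. If $a=-\infty$, use $u_{M-j,j}(a',b')/(b'-a')^{M-j}\to\sigma_j(b')$ as $a'\to-\infty$, and then let $b'\to b$.
\end{proof}

We arrive at the following procedure. It needs only the real roots of polynomials in one variable and a linear solve.\\[0.1in]
{\bf Step-1:} Find the least $M\geq n-1$ with $\sigma_M\geq0$. Then $\kappa=M+1$.\\[0.05in]
{\bf Step-2:} Let $Y$ consist of the poles and the discontinuities of $V$.\\[0.05in]
{\bf Step-3:} Take the generator $T(Y,\kappa)$ and solve for the initial vector.

\begin{theorem}\label{thm:tri}
The set $Y$ has at most $\ell+n-1$ points, and $T(Y,\kappa)$ represents $\cL$. Moreover,
\[
\kappa\leq\mt\leq(2n-1)\kappa .
\]
\end{theorem}

\begin{proof}
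Proposition \ref{prop:V} bounds $|Y|$ and shows that every numerator in \eqref{eq:expand} is nonnegative. This proves the first assertion and the upper bound.

A triangular representation with $\mt$ phases expresses $f$ as a mixture of convolutions of at most $\mt$ exponential densities. The convolution with rates $\mu_1,\ldots,\mu_k$ is a positive multiple of
\[
t^{k-1}\int e^{-t(\mu_1\vartheta_1+\cdots+\mu_k\vartheta_k)}\dd\vartheta ,
\]
where the integral is taken with respect to the uniform distribution on the probability simplex. Hence $f(t)/t^{\mt}$ is completely monotone. Since $\mt\geq n$, we get $\kappa\leq\mt$.
\end{proof}

\subsection{A Polynomial Bound on the Erlang Index}

Let $m\geq2$. We call a nonnegative exponential polynomial $g$ on $[0,\infty)$ {\it $m$-regular} if it has the following properties.
\begin{itemize}
\item[({\bf R1})] Its Laplace transform has at most $2m$ poles, counted with multiplicity, and each pole $\zeta$ satisfies $\re(\zeta)\leq-2|\zeta|/m$.
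\item[({\bf R2})] $g(t)/t^{2m}$ is nonincreasing.
\item[({\bf R3})] $\int_0^tg\leq\int_t^{(2m+1)t}g$ for every $t>0$.
\end{itemize}
Property ({\bf R2}) limits the growth of $g$, and ({\bf R3}) limits its decay. If $g$ is $m$-regular, so is $t\mapsto g(t/\rho)$ for every $\rho>0$.

We need two lemmas, whose proofs are given in the Appendix. Neither assumes that any pole is real. The first splits a PH density into pieces, each with a single exponential rate.

\begin{lemma}\label{lem:split}
If a density $f$ has a representation with $m\geq2$ phases, then there are real numbers $r_j$ and $m$-regular functions $g_j$ such that $f(t)=\sum_{j=1}^me^{r_jt}g_j(t)$.
\end{lemma}

The value $g(M)$ is the sum of all residues of $e^{Mz}G(z)$, where $G$ is the transform of $g$. The second lemma says that we may replace $e^{Mz}$ by $(1+z)^M$, and discard the poles outside a thin sector, at a small {\it relative} error.

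\begin{lemma}\label{lem:piece}
There is an absolute constant $C_0\geq 1$ with the following property. Let $g$ be $m$-regular with Laplace transform $G$. Let $\theta\in[1/(4m),1/(2m)]$ be such that every pole $\zeta\neq-1$ of $G$ satisfies
\begin{equation}\label{eq:angle}
\big|\,|\arg(1+\zeta)|-\theta\,\big|\geq\frac1{20m^3},
\end{equation}
and let $\Omega=\{z\neq-1:|\arg(1+z)|<\theta\}$. Then, for every integer $M\geq C_0m^5$,
\[
\Big|\sum_{\zeta\in\Omega}\Res_{z=\zeta}\,(1+z)^MG(z)-g(M)\Big|\leq\frac12\,g(M).
\]
\end{lemma}

\begin{theorem}\label{thm:index}
There is an absolute integer constant $C$ such that every PH distribution with real poles and order $m$ has Erlang index $\kappa\leq Cm^5$.
\end{theorem}

\begin{proof}
If $m=1$, then $\kappa=1$. Let $m\geq2$ and $M=\lceil C_0m^5\rceil$. By Proposition \ref{prop:spline} and left-continuity, it is enough to prove $\sigma_M(y)\geq0$ for every real $y$ that is not a pole. Lemma \ref{lem:split} gives
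\[
\cL(s)=\sum_{j=1}^mG_j(s-r_j),
\]
where $G_j$ is the transform of $g_j$. The summands have at most $2m^2$ poles in all. Since $2m^2\cdot2/(20m^3)<1/(4m)$, we can choose $\theta\in[1/(4m),1/(2m)]$ at distance at least $1/(20m^3)$ from $|\arg(\zeta-y)|$ for each of these poles $\zeta\neq y$.

Let $\Omega_y=\{s\neq y:|\arg(s-y)|<\theta\}$. The poles of $\cL$ are real, so those in $\Omega_y$ are exactly those to the right of $y$. Therefore
\begin{equation}\label{eq:sum}
\sigma_M(y)=\sum_{j=1}^m\ \sum_{\zeta\in\Omega_y}\Res_{s=\zeta}\,(s-y)^MG_j(s-r_j).
\end{equation}
If $r_j\leq y$, then $G_j(s-r_j)$ has no pole in $\Omega_y$ by ({\bf R1}), and the $j$th term vanishes. If $\rho=r_j-y>0$, the substitution $s=r_j+\rho z$ turns the $j$th term into
\[
\rho^M\sum_{\zeta\in\Omega}\Res_{z=\zeta}\,(1+z)^M\rho\,G_j(\rho z).
\]
Here $\rho\,G_j(\rho z)$ is the transform of the $m$-regular function $g_j(t/\rho)$. It satisfies \eqref{eq:angle}, because $s-y=\rho(1+z)$. The term is real by conjugate symmetry, and by Lemma \ref{lem:piece} it is at least $\frac12\rho^Mg_j(M/\rho)\geq0$. So every term of \eqref{eq:sum} is nonnegative, and $\kappa\leq M+1$.
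\end{proof}

Part (i) of the next corollary answers the first half of our question. Part (iii) is a quantitative form of the theorem of He, Zhang and Xue \cite{HZX}.

\begin{corollary}\label{cor:main}
{\rm (i)} Steps {\rm 1--3} produce a bidiagonal representation with at most $C(2n-1)m^5$ phases. If {\bf (OP)} attains zero, they use at most $2Cn^6$ phases.

{\rm (ii)} The order satisfies $(\kappa/C)^{1/5}\leq m\leq(2n-1)\kappa<2\kappa^2$.

{\rm (iii)} For every $k\times k$ subgenerator $A$ with real eigenvalues, one bidiagonal subgenerator with at most $Ck^7$ phases represents the LST of $(\alpha,A)$ for all $\alpha$.
\end{corollary}

\begin{proof}
Parts (i) and (ii) combine Theorems \ref{thm:tri} and \ref{thm:index}. For (iii), apply Steps 1--3 to the absorption time from each of the $k$ phases. Each node set consists of eigenvalues of $A$ and at most $k-1$ other points, so their union $Y$ has at most $k^2$ points. By \eqref{eq:expand} and ({\bf F1}), $T(Y,Ck^5)$ represents these $k$ distributions and all their mixtures.
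\end{proof}

\subsection{A Generator Determined by the Poles}

The nodes in Step-2 depend on $\beta$. We now ask for one generator that serves all $\beta$ for which {\bf (OP)} attains zero. As in \cite{LYZ}, let $\xi=-{\sf tr}(\cJ)$. Every $n$-phase representation has trace $-\xi$, so all its rates are at most $\xi$.

\begin{theorem}\label{thm:common}
Let $0>\lambda_1>\cdots>\lambda_n$ with $n\geq2$, and let $\Delta=\min_{i<n}(\lambda_i-\lambda_{i+1})$. There is a bidiagonal subgenerator with
$O\big(n^{11}\log(n\xi/\Delta)\big)$
phases, depending only on these numbers, which represents every PH distribution of order $n$ with poles $\lambda_1,\ldots,\lambda_n$.
\end{theorem}

\begin{proof}
Put $k=Cn^5$, $M=2k$ and $\lambda_{n+1}=-\xi$. Let $Y$ consist of $\lambda_1,\ldots,\lambda_{n+1}$ and, for each $i\leq n$, those points
\[
\lambda_i-\frac{\Delta}{4k}\Big(1+\frac1{4k}\Big)^p,\qquad p=0,1,2,\ldots,
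\]
that exceed $\lambda_{i+1}$. Then $|Y|=O(nk\log(k\xi/\Delta))$, so $T(Y,M+1)$ has the stated size.

Let $(\alpha,A)$ be an $n$-phase representation with the given poles. By Theorem \ref{thm:index}, $\sigma_j\geq0$ for all $j\geq k-1$. We check the numerators in \eqref{eq:expand}. Those in the first sum are
\[
\sigma_j(-\xi)=\alpha(A+\xi I)^j(-A\one)\geq0 .
\]

Let $a<b$ be consecutive nodes. We have $u_{M,0}(a,b)=\sigma_M(a+)\geq0$. For $i<M$, the factor $x-b$ cancels a possible simple pole at $b$. So, with $\tau_j=\sigma_j(b+)$,
\begin{equation}\label{eq:taylor}
u_{i,M-i}(a,b)=\sum_{p=0}^i\binom ip(b-a)^p\tau_{M-p}.
\end{equation}
This is zero if $b=\lambda_1$. Otherwise let $b+v$ be the first pole strictly to the right of $b$. The choice of $Y$ gives $b-a\leq v/(4k)$.

On $(b,b+v]$ the polynomial $\sigma_k$ is nonnegative and nonincreasing, so its supremum norm there is $\tau_k$. Markov's inequality states that $\|F'\|_\infty\leq(2j^2/v)\|F\|_\infty$ for a polynomial $F$ of degree at most $j$ on an interval of length $v$. Applied repeatedly to $\sigma_j'=-j\sigma_{j-1}$, it yields
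\[
(b-a)^p|\tau_{k-p}|\leq\Big(\frac{2k(b-a)}{v}\Big)^p\tau_k\leq2^{-p}\tau_k,\qquad 1\leq p\leq k.
\]
The terms of \eqref{eq:taylor} with $p\leq k$ are nonnegative. For $k<p\leq i\leq2k$ we have $\binom ip\leq\binom ik$, so the absolute values of the remaining terms add up to at most the term with $p=k$. Hence \eqref{eq:taylor} is nonnegative, and Proposition \ref{prop:expand} applies.
\end{proof}

For simple poles, one linear solve therefore either gives a representation with this generator, or gives an initial vector with a negative entry and proves that {\bf (OP)} does not attain zero. The simplicity of the poles cannot be dropped, even if we allow several generators of any shape and size.

\begin{proposition}\label{prop:double}
No finite family of subgenerators represents all PH distributions of order three with poles $-1,-2,-2$.
\end{proposition}

\begin{proof}
Let $0<\eta\leq1/3$, $\delta=\eta^2(1+\eta)$ and $w=s+2$. Then
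\[
(s+1)(s+2)^2+\delta=(w+\eta)\big(w^2-(1+\eta)w+\eta(1+\eta)\big).
\]
The quadratic has discriminant $(1+\eta)(1-3\eta)\geq0$, and its roots lie in $(0,1)$. So the product equals $(s+q_1)(s+q_2)(s+q_3)$ with $q_1=2+\eta$ and $q_2,q_3\in(1,2)$. Take
\[
\alpha=(1,0,0),\qquad A=\begin{bmatrix}-q_1&\delta/(q_2q_3)&0\\0&-q_2&q_2\\q_3&0&-q_3\end{bmatrix}.
\]
Then ${\sf det}(sI-A)=(s+1)(s+2)^2$, and the LST is a positive multiple of
\begin{equation}\label{eq:family}
\frac{(s+q_2)(s+q_3)}{(s+1)(s+2)^2}=\frac{\eta^2}{s+1}+\frac{1-\eta^2}{s+2}-\frac{\eta(1+\eta)}{(s+2)^2}.
\end{equation}

Fix any subgenerator $T$. The functions $-\gamma e^{Tt}T\one$ with $\gamma\geq{\bf 0}$ form a finitely generated cone. Its intersection with the space of functions $c_1e^{-t}+(c_2+c_3t)e^{-2t}$ is again finitely generated. Each generating function of the intersection is nonnegative, so it has either $c_1>0$, or $c_1=0$ and $c_3\geq0$. Hence $c_3\geq-Rc_1$ on the whole intersection, for some finite $R$. The function in \eqref{eq:family} violates this inequality for all small $\eta$. For a finite family, one sufficiently small $\eta$ excludes every member.
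\end{proof}

\section{Bidiagonal Discrete-time PH Representation}\label{sec:discrete}

Let $\cG(z)$ be the generating function of a discrete-time PH distribution on $\{1,2,\ldots\}$. Following \cite{LYZ}, put $\cL_0(s)=\cG(1/(s+1))$, and let $n$ be its algebraic degree. A pair $(\alpha,\widetilde A)$ represents $\cG$ exactly when $(\alpha,\widetilde A-I)$ represents $\cL_0$ with all rates at most one. So we must check that our construction respects this cap. A triangular $\widetilde A$ has nonnegative eigenvalues, which shows that the assumption on the poles below is necessary.

\begin{theorem}\label{thm:discrete}
Suppose that all finite poles of $\cG$ are real and positive, and that $\cG$ has a discrete-time representation with $m$ phases. Then it has a bidiagonal discrete-time representation with at most $2Cnm^5$ phases.
\end{theorem}

\begin{proof}
The poles of $\cL_0$ lie in $[-1,0)$, and its order is at most $m$. Apply Steps 1 and 2 to $\cL_0$, and replace $Y$ by $Y'=\{-1\}\cup\big(Y\cap(-1,0)\big)$. This set contains all the poles and has at most $2n$ points.

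Consider \eqref{eq:expand} for $Y'$. The number $\sigma_j(-1)$ is the sum of all residues of $(s+1)^j\cL_0(s)$. It equals the coefficient of $z^{j+1}$ in $\cG(z)$, which is a probability. The other numerators are nonnegative by Proposition \ref{prop:V}(ii). So $T(Y',\kappa)$ represents $\cL_0$, and its rates are at most one. The matrix $T(Y',\kappa)+I$ then represents $\cG$, and Theorem \ref{thm:index} bounds its size.
\end{proof}

\section{Examples}\label{sec:examples}

The first example shows how the procedure finds a pole that does not appear in the LST.

\begin{example}
Take the distribution \eqref{eq:family}, which has $n=m=3$; we omit its normalizing constant. Its density satisfies $f'(0)=-(2+\eta)f(0)$. A triangular representation with three phases would have rates $1,2,2$ and hence $f'(0)\geq-2f(0)$. So every solution of {\bf (OP)} with value zero has a cycle.

For $-2<y\leq-1$ we have $\sigma_k(y)=\eta^2(-1-y)^k$. For $y=-2-v$ with $v\geq0$,
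\[
\sigma_0(y)=1,\qquad\sigma_1(y)=v-\eta,\qquad\sigma_2(y)=(v-\eta)^2 .
\]
Thus $\kappa=3$ and $Y=\{-2-\eta,-2,-1\}$. The expansion \eqref{eq:expand} becomes
\[
\frac1{s+2+\eta}+\frac{\eta^3}{(s+2+\eta)(s+2)^3}+\frac{\eta^2}{(s+2)^3(s+1)}.
\]
The number of phases stays bounded as $\eta\to0$, but the extra pole moves with $\eta$, in agreement with Proposition \ref{prop:double}.
\end{example}

The second example uses Theorem \ref{thm:index} as a lower bound on the order.

\begin{example}
For $0<\varepsilon<1$, let $f(t)$ be proportional to $e^{-3t}-\varepsilon e^{-2t}+\varepsilon^2e^{-t}$. This density is positive, so it is PH by O'Cinneide's characterization \cite{OC90}. It is also decreasing and has three simple real poles, so ({\bf F2}) and ({\bf F3}) say nothing about its order. However, for $M\geq 1$ the value $\sigma_M(-3)$ is a positive multiple of $2^M\varepsilon-1$. Hence $\kappa>\log_2(1/\varepsilon)$ and
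\[
m>\big(C^{-1}\log_2(1/\varepsilon)\big)^{1/5}.
\]
The order tends to infinity as $\varepsilon\to0$, whatever cycles and additional poles are allowed.
\end{example}

\section{Concluding Remarks}\label{sec:conclude}

For real poles, the order, the triangular order and the Erlang index are polynomially related, and the index can be read from the LST. A non-convex search is therefore needed only to save a polynomial number of phases. Our procedure does not in general return a minimal representation, and our results do not bear on the speed of alternating minimization.

The constant $C$ given by the proof is very large, and we do not claim that the exponents are optimal. Steps 1--3 do not use $C$, and their output is always within a factor $2n-1$ of the smallest triangular representation. We leave open the best exponent in Theorem \ref{thm:index}, and whether $\mt=O(n)$ when $m=n$.

\appendix

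\section{Proof of Lemma \ref{lem:split}}

\begin{proof}
Let $(\alpha,A)$ be the representation. We number its phases one at a time. Suppose that phases $1,\ldots,j-1$ have been chosen. Let $A_j$ be the principal submatrix of $A$ on the remaining phases, and let $r_j$ be its largest real eigenvalue. By the Perron-Frobenius theorem, $r_1\geq r_2\geq\cdots$.

Let $B$ be an irreducible diagonal block of $A_j$, possibly of size one, with largest real eigenvalue $r\leq r_j$ and positive right eigenvector $w^\top$. Then
\[
Q={\sf diag}(w)^{-1}(B-rI)\,{\sf diag}(w)
\]
is the generator of an irreducible chain. Choose a block with $r=r_j$, and give the number $j$ to one of its phases whose stationary probability under $Q$ is at least $1/m$. Put
\[
p_j(t)=e^{-r_jt}(e^{A_jt})_{jj}=(e^{Qt})_{jj}.
\]
By the strong Markov property, the expected time spent at $j$ during $[0,t]$ is largest when the chain $Q$ starts at $j$. Comparison with the stationary chain gives
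\begin{equation}\label{eq:return}
0\leq p_j\leq1,\qquad\int_0^tp_j\geq\frac tm\quad\mbox{for }t>0.
\end{equation}

Return to the chain $(\alpha,A)$. Let $h_j$ be the density of the absorption time on the event that $j$ is the lowest-numbered phase visited, and put $g_j(t)=e^{-r_jt}h_j(t)$. Then $f=\sum_jh_j$. On this event the chain moves according to $A_{j+1}$ until it first enters $j$, and according to $A_j$ afterwards. (The first stage is absent if the chain starts at $j$, and $A_{m+1}$ is empty.) Hence
\begin{equation}\label{eq:copy}
g_j(t)=\widehat\alpha\,e^{(\widehat A-r_jI)t}\,\widehat b^\top,\qquad
\widehat A=\begin{bmatrix}A_{j+1}&N\\{\bf 0}&A_j\end{bmatrix},
\end{equation}
where $\widehat\alpha$, $\widehat b$ and $N$ are nonnegative and $\widehat A$ has fewer than $2m$ rows. The zero function is $m$-regular, so assume that $g_j\neq0$.

To prove ({\bf R1}), note that $\{\zeta:\re(\zeta)\leq-2|\zeta|/m\}$ is a convex cone containing the negative real axis. Since $\sin(\pi/k)\geq2/m$ for $2\leq k\leq m$, ({\bf F2}) shows that it contains the eigenvalues of every matrix $Q$ formed as above from a block of $A_j$ or $A_{j+1}$. The eigenvalues of $\widehat A-r_jI$ are these eigenvalues shifted by $r-r_j\leq0$, so they lie in the cone too.

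To prove ({\bf R2}), take $\varepsilon>0$. In \eqref{eq:copy}, delete the states from which the support of $\widehat b$ cannot be reached; this does not change $g_j$. The vector $v^\top=((r_j+\varepsilon)I-\widehat A)^{-1}\widehat b^\top$ is then strictly positive. Conjugation by ${\sf diag}(v)$ turns $\widehat A-(r_j+\varepsilon)I$ into a subgenerator with absorption rates $\widehat b_i/v_i$. So $e^{-\varepsilon t}g_j(t)$ is a multiple of a PH density with fewer than $2m$ phases. Apply ({\bf F3}) and let $\varepsilon\to0$.

To prove ({\bf R3}), split each path at its first entrance to $j$ and at its last exit from $j$. This gives $g_j=\nu*p_j$ for a locally finite nonnegative measure $\nu$ on $[0,\infty)$, which accounts for the initial and final parts of the path. By \eqref{eq:return},
\[
\int_0^tg_j\leq t\,\nu([0,t]),\qquad
\int_0^{(2m+1)t}g_j\geq\nu([0,t])\int_0^{2mt}p_j\geq2t\,\nu([0,t]).
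\]
These two inequalities imply ({\bf R3}).
\end{proof}

\section{Proof of Lemma \ref{lem:piece}}

We show that the poles far from zero contribute almost nothing, and that the others are insensitive to the change from $e^{Mz}$ to $(1+z)^M$. The first part adapts the Bernstein-Walsh argument for rational functions. The last part uses an $L^2$ Markov inequality for exponential sums, of the kind found in \cite{BEZ}. We prove both estimates here.

\begin{proof}
Put $K=2m$ and $\omega=16K\log M$. Since $M\geq C_0m^5$, every quantity $K^a(\log M)^b/M$ with fixed $a<5$ and $b$ tends to zero as $C_0\to\infty$, uniformly in $m$ and $M$. We take $C_0$ large enough for the finitely many inequalities of this kind used below. Poles are counted with multiplicity.

\medskip\noindent
{\it A bound for $G$.} By ({\bf R3}) and then ({\bf R2}),
\begin{align*}
G(1/M)&\leq\int_M^{(K+1)M}g(t)\dd t+\int_M^\infty e^{-t/M}g(t)\dd t\\
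&\leq M\big((K+1)^K+K!\big)g(M)\leq M^{K+1}g(M).
\end{align*}
Since $g\geq0$, we have $|G|\leq G(1/M)$ on the line $\re(z)=1/M$. Let $z^*$ denote the reflection of $z$ in this line. The function $G(z)\prod_\zeta(z-\zeta)/(z-\zeta^*)$, with the product over the poles of $G$, is bounded and holomorphic to the left of the line, and has modulus $|G|$ on it. Also
\[
|z-\zeta^*|=|z^*-\zeta|\leq|z-\zeta|+|z^*-z|.
\]
The maximum principle therefore gives, for $\re(z)\leq1/M$,
\begin{equation}\label{eq:BW}
|G(z)|\leq M^{K+1}g(M)\prod_\zeta\phi_\zeta(z),\qquad
\phi_\zeta(z)=1+\frac{2\,(1/M-\re(z))}{|z-\zeta|}.
\end{equation}

\medskip\noindent
{\it Splitting the poles.} There are at most $K$ poles, so we can choose $\eta\in[\omega/M,2\omega/M]$ with
\[
|\re(\zeta)+\eta|\geq\frac{\omega}{4KM}\quad\mbox{for every pole }\zeta .
\]
Call $\zeta$ {\it slow} if $\re(\zeta)>-\eta$, and {\it fast} otherwise. Write $g=g_{\sf s}+g_{\sf f}$ accordingly, and write the sum of residues in the lemma as $I_{\sf s}+I_{\sf f}$.

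By ({\bf R1}), a slow pole satisfies $|\zeta|\leq m\omega/M<\sin\theta$. So all slow poles lie in $\Omega$. Again by ({\bf R1}), the fast poles are exactly the poles in the convex region
\[
U=\{z:\ \re(z)<-\eta,\ \re(z)<-|z|/m\}.
\]

\medskip\noindent
{\it The fast poles.} On the vertical side of $U$, the choice of $\eta$ gives $\phi_\zeta\leq1+24K$. On the two slanted sides, the function $\re(z)+2|z|/m$ equals $|\re(z)|$. This function is $2$-Lipschitz and is nonpositive at every pole, so $|z-\zeta|\geq|\re(z)|/2$ and $\phi_\zeta\leq9$ there. Thus $\phi_\zeta\leq M$ on $\partial U$, and \eqref{eq:BW} gives $|G|\leq M^{2K+1}g(M)$ on $\partial U$.

For $t\geq M$ we have
\[
g_{\sf f}(t)=\frac1{2\pi\imath}\int_{\partial U}e^{zt}G(z)\dd z,\qquad
\int_{\partial U}|e^{zt}|\,|{\sf d}z|\leq\Big(2m\eta+\frac{2m}M\Big)e^{-\eta M}\leq e^{-\omega}.
\]
Since $e^{-\omega}=M^{-16K}$, it follows that
\begin{equation}\label{eq:gfast}
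|g_{\sf f}(t)|\leq g(M)/M\qquad\mbox{for }t\geq M.
\end{equation}

Next let $z=-a+\imath b$ lie in the closure of $U\cap\Omega$. Then $\eta\leq a\leq1$, $|b|\leq ma$, and $|b|\leq(1-a)\tan\theta\leq(1-a)/m$. Multiplying the two bounds on $|b|$ gives
\[
|1+z|^2\leq(1-a)^2+a(1-a)=1-a\leq e^{-\eta}.
\]
In particular, the convex set $U\cap\Omega$ lies in a unit disc, so its perimeter is at most $2\pi$.

On the part of its boundary that belongs to $\partial\Omega$, condition \eqref{eq:angle} gives $|z-\zeta|\geq|1+z|/(40m^3)$; this also holds for $\zeta=-1$. Hence $\phi_\zeta(z)\leq161m^3/|1+z|$ there. So $\phi_\zeta(z)\leq M/|1+z|$ on the whole boundary of $U\cap\Omega$, and \eqref{eq:BW} gives
\[
|(1+z)^MG(z)|\leq M^{2K+1}g(M)\,|1+z|^{M-K}\leq M^{2K+1}e^{-\omega/4}g(M)\leq g(M)/M
\]
on that boundary. The function $(1+z)^MG(z)$ is holomorphic at the vertex $-1$, because $M\geq K$. By the residue theorem,
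\begin{equation}\label{eq:Ifast}
|I_{\sf f}|\leq g(M)/M .
\end{equation}

\medskip\noindent
{\it The slow poles.} Let ${\cal E}$ be the complex span of the functions $t^re^{\zeta t}$, where $\zeta$ is a slow pole and $r$ is less than its multiplicity. Put $\varrho=2K/M$, and give ${\cal E}$ the Hilbert norm
\[
\|v\|^2=\int_0^\infty|v(t)|^2e^{-2\varrho t}\dd t .
\]
Let $D$ be differentiation on ${\cal E}$. Its eigenvalues are the slow poles. Integration by parts shows that $R=2\varrho I-D-D^*$ satisfies $\langle Rv,v\rangle=|v(0)|^2$. So $R$ is positive semidefinite, and its trace is
\[
\tau=2\sum_{\zeta\ {\rm slow}}\big(\varrho-\re(\zeta)\big)\leq2K(\varrho+\eta)\leq\frac{6K\omega}M .
\]
Take an orthonormal basis in which $D$ is upper triangular. The strictly upper triangular parts of $D$ and $-R$ agree, and their Frobenius norm is at most $\tau$. The diagonal entries of $D$ have modulus at most $m\omega/M$. Therefore
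\begin{equation}\label{eq:markov}
|v(0)|\leq\sqrt\tau\,\|v\|\quad\mbox{for }v\in{\cal E},\qquad\|D\|\leq\frac{7K\omega}M .
\end{equation}

Let $u(t)=g_{\sf s}(M+t)$, which belongs to ${\cal E}$. By ({\bf R2}) and \eqref{eq:gfast},
\[
|u(t)|\leq\Big((1+t/M)^K+\frac1M\Big)g(M)\leq2e^{\varrho t/2}g(M),
\]
so $\|u\|\leq2g(M)/\sqrt\varrho$.

For $|z|<1$ write $(1+z)^M=e^{Mz}W(z)$, where $W(z)=\exp\big(M(\log(1+z)-z)\big)$. Since $u(t)$ is the sum of the residues of $e^{zt}e^{Mz}G(z)$ at the slow poles, we have $I_{\sf s}=(W(D)u)(0)$. By \eqref{eq:markov} and the power series of the logarithm,
\[
\|W(D)-I\|\leq e^{M\|D\|^2}-1\leq\frac{100K^2\omega^2}M .
\]
Using $\tau/\varrho\leq3\omega$, we obtain
\begin{equation}\label{eq:Islow}
|I_{\sf s}-g_{\sf s}(M)|\leq\sqrt\tau\,\|W(D)-I\|\,\|u\|\leq\frac{200\sqrt3\,K^2\omega^{5/2}}M\,g(M)\leq\frac14\,g(M).
\end{equation}
The last inequality holds because $K^2\omega^{5/2}$ is a constant multiple of $K^{9/2}(\log M)^{5/2}$.

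Adding \eqref{eq:gfast} at $t=M$, \eqref{eq:Ifast} and \eqref{eq:Islow} gives
\[
|I_{\sf s}+I_{\sf f}-g(M)|\leq\Big(\frac14+\frac2M\Big)g(M)\leq\frac12\,g(M).\qedhere
\]
\end{proof}

\end{document}
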